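# Bounded-error distances from random walks on sparse unweighted graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Laplace transformed hitting time (LTHT) turns the random walk on an unweighted graph into a distance between vertices. On geometric graphs whose degrees grow polynomially, it is known to be consistent for the latent metric. Consistency says nothing about the size of the error, and many networks have bounded average degree.

We analyze the LTHT on random geometric graphs of any fixed average degree above the percolation threshold. In dimension at least four, one small fixed discount rate measures Euclidean distance with an error that stays bounded however far apart the vertices are. Up to a vanishing term, the error is a sum of two endpoint contributions. This gives the optimal rate $n^{-1/d}$ for latent distances, with no logarithmic loss. It also shows that the Martin boundary of the discounted walk is the sphere of latent directions, which extends the Ney–Spitzer theorem to a percolation cluster. In dimensions two and three the same error bound fails for every discount rate.

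## 1 Introduction

Distances built from random walks average over many paths, and the hope is that this cancels the accidents of a particular network. The expected hitting time averages too much and loses the geometry [21]. Hashimoto, Sun and Jaakkola [14] showed that discounting long paths repairs it: minus the logarithm of $\mathsf E[e^{-\beta T}]$ recovers latent distances to any fixed accuracy. Their theorem needs degrees much larger than $n^{2/(d+2)}$ and gives no rate. It leaves open how much noise the averaging removes.

We show that it can remove all noise except that attached to the two endpoints. This happens on graphs of bounded average degree, which are full of holes and dead ends. The main tool is an exact expansion of the LTHT around its Brownian limit into pieces that depend on disjoint slabs of the graph. We obtain three results.

First, in dimension $d\ge4$ and for small fixed $\beta$, the log-LTHT between vertices at distance $L$ is $\mu L+\frac{d-1}2\log L$ plus an error with bounded moments, and we identify this error (Theorem 4.1). Second, we classify all positive solutions of the discounted harmonic equation on the graph (Theorem 4.3). Finally, we prove that the error bound is false for $d=2,3$ and every $\beta$ (Theorem 3.1).

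**Shortest paths and quasi-walk metrics:** Graph distance recovers latent distance to first order [1, 9]. At bounded degree it is a first-passage percolation metric, and the known fluctuation bounds for such metrics grow like a power of the distance [2, 6]. The LTHT is closely related to the free energy distance [16]. Its first-order growth in a random medium is a Lyapunov exponent [23, 17].

**Random polymers:** Bounded fluctuations at weak disorder, and factorization into endpoint terms, are classical for directed polymers [7, 20]. For undirected lattice walks in a weak independent potential, see [13, 24, 15] for $d\ge4$ and [25] for $d\le3$. We borrow the moment strategy of these works and the renewal idea of Ornstein–Zernike theory [8]. Here the disorder is the graph itself and is not weak. We also need all directions simultaneously, and a relative error at every vertex.

**Harmonic functions on networks:** Ney and Spitzer [19] found the Martin boundary for translation invariant walks. On percolation clusters, undiscounted harmonic functions of polynomial growth are well understood [5, 3, 4]. In particular, the corrector bounds of [4] provide global harmonic coordinates. That theory controls the discounted walk over distances of order $\beta^{-1/2}$, and we use it only on that scale. To our knowledge, the discounted Martin boundary of a percolation cluster has not been determined before.

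## 2 Random walks on sparse networks

### 2.1 Definition of the graph

**Definition 2.1** (Sparse spatial graph). *Let $\omega$ be a Poisson process of intensity $\lambda$ in $\mathbb R^d$, $d\ge2$. Join two points if their distance is at most one. The vertices are the non-isolated points.*

This is the spatial graph of [14] with uniform density and kernel $1_{[0,1]}$, measured in units of the connection radius. We fix any $\lambda$ above the percolation threshold and write $\mathcal C$ for the infinite component. We use $\mathbb P,\mathbb E,\|\cdot\|_p$ for the graph and $\mathsf P_x,\mathsf E_x$ for the simple random walk $X_t$ on it. Put $D=d-1$.

For $\beta>0$, with $T_y$ the hitting time of $y$, define the LTHT, the log-LTHT and the symmetric Green function:
$$U(x,y)=\mathsf E_x e^{-\beta T_y},\qquad M=-\log U,\qquad G(x,y)=\sum_{t\ge0}e^{-\beta t}\,\frac{\mathsf P_x(X_t=y)}{\deg y}.$$
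They satisfy
$$U(x,y)=G(x,y)/G(y,y),\qquad 1/\deg y\le G(y,y)\le(1-e^{-\beta})^{-1}.\tag{1}$$
A function is *$\beta$-harmonic* if $u(x)=e^{-\beta}\mathsf E_xu(X_1)$. For $x,y\in\mathcal C$ we study
$$\mathrm{Err}_\mu(x,y)=M(x,y)-\mu|x-y|-\tfrac D2\log|x-y|.$$
For unit cubes $Q,Q'$, let $[F]_Q$ be the maximum of $|F(x)|$ over the vertices of $Q$ where $F$ is defined, or zero if there are none. Define $[F]_{Q,Q'}$ likewise for functions of two vertices. Suprema over $Q,Q'$ run over cubes at distance at least one.

### 2.2 Continuum limit of the random walk

**Theorem 2.2.** *There is $\sigma>0$ such that almost surely, whenever $x_\ell\in\mathcal C$ and $x_\ell/\ell\to x$ as $\ell\to\infty$, the walk $X_{\lfloor\ell^2t\rfloor}/\ell$ started at $x_\ell$ converges in law to Brownian motion of variance $\sigma^2$ started at $x$.*

*Proof.* This follows from the results of [4, 11]. See Section S1. □

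On the length scale $\ell=\sigma/\sqrt{2\beta}$, the discounted walk is therefore close to a killed Brownian motion. At fixed $\beta$, each stretch of length $\ell$ still contributes a random error. The question is whether these errors accumulate.

## 3 Unbounded error in dimensions two and three

**Theorem 3.1.** *If $d\in\{2,3\}$, then $\sup_{Q,Q'}\|[\mathrm{Err}_\mu]_{Q,Q'}\|_2=\infty$ for every $\beta>0$ and $\mu\in\mathbb R$.*

*Proof.* We bound a variance below by a sum of squared influences, in the spirit of [18]. Suppose the supremum is finite. Then $\mu\ge0$, because $M\ge0$. Let $Q=[0,1)^d$ and $Q'=Q+Le_1$. Let $x,y$ be the lexicographically first vertices of $\mathcal C$ in these cubes. Put $F=\mathrm{Err}_\mu(x,y)$, or $F=0$ if either vertex is missing.

Let $A_z$ be the event that exactly one point $w$ of $\omega$ lies within distance one of $z$. For a unit lattice cube $B$, put
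$$Y_B=\#\{\text{vertices of degree one in }B\}-\lambda\int_B1_{A_z}\,dz.$$
By the Mecke formula, $\mathbb EY_B=0$ and
$$\mathbb E[FY_B]=\lambda\int_B\mathbb E\big[1_{A_z}(F(\omega+\delta_z)-F(\omega))\big]dz.$$
The $Y_B$ have bounded variance and finite range of dependence. Hence
$$\sum_B\mathbb E[FY_B]^2\le C\|F\|_2^2\le C.\tag{2}$$

On $A_z$ with $z\notin Q\cup Q'$, adding $z$ attaches a leaf to $w$ and does not change $x$ or $y$. The new walk is the old one with two-step detours inserted, so $F$ cannot decrease. If $w\in\mathcal C\setminus\{y\}$, a detour at the first visit to $w$ shows that $F$ increases by at least
$$\frac{1-e^{-2\beta}}{\deg w+1}\cdot\frac{\mathsf E_x[e^{-\beta T_y};T_w<T_y]}{U(x,y)}\ \ge\ \frac{1-e^{-2\beta}}{\deg w+1}\left(\frac{U(x,w)U(w,y)}{U(x,y)}-U(y,w)U(w,y)\right).$$

Take $z=(r,z^\perp)$ with $r\le L/2$ and $|z^\perp|\le\sqrt r$. Then $|x-w|+|w-y|\le|x-y|+C$. Consider the events that $\mathcal C$ meets $Q$, that $\mathcal C$ meets $Q'$, and that $A_z$ holds with $w\in\mathcal C$. Each has positive probability. For the last, replace the points of a large ball by a single chain attached to an infinite component outside it. The three events can be approximated by local events, so they hold together with probability at least $c$ once $r$ is large.

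By Markov's inequality, we may also require that $\deg w$ and the four errors in the display are bounded by a constant. The first ratio is then at least $cr^{-D/2}$, and the subtracted term is at most $CL^{-D}$. So for large $L$, the left side of (2) is at least
$$c\sum_{C\le r\le L/2}r^{D/2}r^{-D}.$$
This diverges with $L$ when $D\le2$, a contradiction. □

## 4 The LTHT in dimension four and above

### 4.1 Bounded error

**Theorem 4.1.** *Let $d\ge4$, $q<\infty$ and $\kappa\in(0,1/2]$. There is $\beta_0>0$ such that the following holds for every $\beta<\beta_0$. There are a constant $\mu>0$ and stationary random functions $\psi_\theta:\mathcal C\to(0,\infty)$, continuous in $\theta\in S^{d-1}$, for which $h_\theta(x)=e^{\mu\theta\cdot x}\psi_\theta(x)$ is $\beta$-harmonic and:*

*(a) $\sup_{Q,Q'}\|[\mathrm{Err}_\mu]_{Q,Q'}\|_q<\infty$.*

*(b) Almost surely, for all large $N$, we have $|\log\psi_\theta|\le N^\kappa$ on $\mathcal C\cap B_N$ for every $\theta$, and*
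$$G(x,y)=L^{-D/2}\,h_\theta(x)\,h_{-\theta}(y)\,\big(1+O(L^{-c})\big).\tag{3}$$
*This holds uniformly over $x,y\in\mathcal C\cap B_N$ with $L=|x-y|\ge N^\kappa$ and over $\theta$ within $L^{-3/4}$ of $(y-x)/L$. Here $c=c(d)>0$.*

*Moreover, $\mu\sim\sqrt{2\beta}/\sigma$ as $\beta\to0$.*

Taking $\theta=(y-x)/L$ in (3) identifies the error:
$$M(x,y)=\mu L+\tfrac{d-1}2\log L-\log\psi_\theta(x)-\log\frac{\psi_{-\theta}(y)}{G(y,y)}+O(L^{-c}).$$

The proof has four steps, given in full in the supplement.

**(1) Renewal (Section S2):** We cut the walk at parallel planes spaced $\ell$ apart. In a suitable norm, each crossing operator is a small perturbation of the Brownian one. Grouping overlapping perturbations gives blocks that depend on disjoint slabs.

**(2) Factorization (Section S3):** The blocks at distance $n\ell$ from the nearer endpoint contribute relative variance $n^{-D/2}$. This is summable when $d\ge4$, so only the two ends matter.

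**(3) All directions (Section S4.1):** Rotation invariance and high moments produce $\psi_\theta$ for all $\theta$ at once.

**(4) Relative error (Section S4.2):** An additive estimate is useless where $\psi_\theta$ is tiny. Iterating the mean value property makes it multiplicative.

### 4.2 Finite samples

**Corollary 4.2.** *Take $d,\beta,\mu$ as in Theorem 4.1. Draw $x_1,\dots,x_n$ uniformly from a domain of volume one containing a ball $B(z,8\varrho)$, and join points within $\varepsilon_n=(\lambda/n)^{1/d}$. Let $M$ be the log-LTHT from $x_1$ to $x_2$. On the event that these points are connected and lie in $B(z,\varrho)$,*
$$\frac{\varepsilon_n}{\mu}\Big(M-\frac{d-1}2\log M\Big)=|x_1-x_2|+O_P(n^{-1/d}).$$

*Proof.* Let $\tau$ be the exit time of $B(z,6\varrho)$, let $U'$ be the LTHT of the walk killed at $\tau$, and put $E=\mathsf E_{x_1}e^{-\beta\tau}$. Whatever the graph is outside $B(z,7\varrho)$, we have $U'\le U\le U'+E$.

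In the rescaled Poisson graph, choose two vertices uniformly in $B(z,\varrho)$. With probability tending to one, if both have components of diameter at least $\sqrt{\varepsilon_n}$, then both lie in $\mathcal C$. In that case (1) and (3) give $E\le e^{-4\mu\varrho/\varepsilon_n}$ and $U\ge e^{-3\mu\varrho/\varepsilon_n}$. So $E/U'\to0$, and by (a) the error of $-\log U'$ is $O_P(1)$.

These conclusions concern only the points in $B(z,7\varrho)$. Their law under independent sampling has bounded density with respect to the Poisson law, as one sees by comparing binomial and Poisson probabilities. The conclusions therefore transfer, and solving for the distance gives the claim. □

No estimator has error $o_P(n^{-1/d})$. Even given the graph and all other points, a non-isolated $x_1$ is uniform on a cell of the arrangement of balls, and this cell has inradius and diameter of order $\varepsilon_n$ in probability.

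### 4.3 The boundary at infinity

**Theorem 4.3.** *Under the assumptions of Theorem 4.1, the following holds almost surely. For all $x,o\in\mathcal C$ and every sequence $y\to\infty$ in $\mathcal C$ with $y/|y|\to\theta$,*
$$M(o,y)-M(x,y)\to\log\big(h_\theta(x)/h_\theta(o)\big).$$
*The Martin boundary of the discounted walk is $S^{d-1}$, and all its points are minimal. Every nonnegative $\beta$-harmonic function on $\mathcal C$ equals $\int h_\theta\,d\nu(\theta)$ for a unique finite measure $\nu$.*

*Proof.* Apply (3) to $(x,y)$ and $(o,y)$ with the same direction $y/|y|$, and divide. Continuity in $\theta$ gives the limit. By (b), $\log h_\theta(x)=\mu\theta\cdot x+o(|x|)$ uniformly in $\theta$. Since $\mathcal C$ has vertices tending to infinity in every direction, different directions give different limits. This identifies the boundary.

If $0\le h\le h_\theta$ is $\beta$-harmonic, Martin's representation [22, §24] gives $h=\int h_{\theta'}d\nu$. For $\theta'$ in the support of $\nu$, the function $h$ grows at rate $\mu$ in direction $\theta'$, while $h_\theta$ grows at rate $\mu\theta\cdot\theta'$. Thus $\theta'=\theta$, and $h_\theta$ is minimal. Representations on the minimal boundary are unique. □

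## 5 Conclusion

In dimension at least four, averaging over paths removes the noise between two vertices, even just above the percolation threshold. Our proof needs constant density and a small discount rate, and the estimator needs the constant $\mu(d,\lambda,\beta)$. We do not determine what happens for large $\beta$ when $d\ge4$, or whether another centering gives bounded error when $d=3$.

# Supplementary materials and proofs

Until Section S3.3, constants $C,c$ depend only on $d$ and $\lambda$.

## S1 Local estimates

Write $\mathcal Lu(x)=\sum_{y\sim x}(u(y)-u(x))$ and $\|u\|_{B_r}^2=r^{-d}\sum_{x\in\mathcal C\cap B_r}u(x)^2$. Define $\|\nabla u\|_{B_r}$ in the same way from differences across edges. Let $(u)_B$ be the mean over $\mathcal C\cap B$. We use two known results.

**Theorem S1.1** ([4, Proposition 2.2, Lemma 2.3, Theorem 1.1]). *There is a random $\mathcal X$ with $\mathbb P(\mathcal X>s)\le Ce^{-s^c}$ such that for $r\ge\mathcal X$:*

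*(i) $|\mathcal C\cap B_r|\ge cr^d$ and $\sum_{x\in B_r}\deg(x)^2\le Cr^d$. Any two vertices of $\mathcal C\cap B_r$ are joined inside $B_{Cr}$, and finite components meeting $B_r$ lie in $B_{Cr}$.*

*(ii) $\|u-(u)_{B_r}\|_{B_r}\le Cr\|\nabla u\|_{B_{Cr}}$ for every $u$.*

*(iii) If $\mathcal Lu=0$ on $\mathcal C\cap B_{r'}$ with $r'\ge Cr$, then $\|\nabla u\|_{B_r}\le C\|u\|_{B_{r'}}/r'$.*

The statements in [4] use the largest component of a ball or triadic cube. By local connectivity this affects only the constants. The degree bound is elementary Poisson concentration.

**Theorem S1.2** ([11], for the measure $\sum_{x\in\mathcal C}\deg(x)\delta_x$, of intensity $\bar\nu$). *There is $\sigma\ge0$ such that almost surely, for all $f,\varphi\in C_c(\mathbb R^d)$, the resolvent solution of $u_\ell-\ell^2\deg^{-1}\mathcal Lu_\ell=f(\cdot/\ell)$ satisfies*
$$\ell^{-d}\sum_{x\in\mathcal C}\deg(x)u_\ell(x)\varphi(x/\ell)\to\bar\nu\int u\varphi,\qquad\text{where } u-\tfrac{\sigma^2}2\Delta u=f.$$

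The limiting matrix is scalar by rotation invariance.

Put $r_0=\ell^{1/(8d^2)}$ and $r_1=\ell^{1/(4d)}$. Let $\mathcal G_\ell$ be the event that (i)–(iii) hold, with adjusted constants, for all centers in $B_{\ell^2}$ and all $r\ge r_0$. A union bound gives $\mathbb P(\mathcal G_\ell^c)\le Ce^{-\ell^c}$.

**Lemma S1.3** (Regularity). *On $\mathcal G_\ell$, for large $\ell$, the following hold on $\mathcal C$ for balls with any common center in $B_{\ell^2/2}$.*

*(a) If $\mathcal Lu=0$ in $B_r$ with $r_1\le r\le\ell$, then for $x,x'\in B_{r/2}$,*
$$|u(x)|\le C\|u\|_{B_r},\qquad|u(x)-u(x')|\le C(|x-x'|+r_1)r^{-1}\|u\|_{B_r}.$$

*(b) If $u$ vanishes outside $B_r$ with $r\ge r_1$, then $\|u\|_{B_r}\le Cr\|\nabla u\|_{B_{2r}}$.*

*(c) If $|u|\le1$ and $|\mathcal Lu|\le\ell^{-2}\deg$ in $B_{\ell/2}$, then $\operatorname{osc}_{B_{\rho\ell}}u\le C\rho^{2/3}$ for $\ell^{-1/2}\le\rho\le1/100$.*

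*Proof.* (a) By (ii) and (iii), the means of $u$ over $B(x,s)$ and $B(x,2s)$ differ by at most $C(s/r)\|u\|_{B_r}$ for $r_0\le s\le r/C$. Summing along the paths from (i) gives $|u(x)-(u)_{B(x,r_0)}|\le Cr_0^d\|u\|_{B_r}/r$. Telescoping gives both bounds.

(b) Apply (ii) on a ball $B_{Cr}$ in which $u$ vanishes at half the vertices or more.

(c) Let $w_r$ be the mean exit time of $B(x,r)$, so that $-\mathcal Lw_r=\deg$ there. Testing against $w_r$ and using (b) gives $\|w_r\|_{B(x,r)}\le Cr^2$. The function $w_{2r}-w_r$ is harmonic in $B(x,r)$, so its value at $x$ is at most $Cr^2$ by (a). The commute time bound gives $w_{r_1}\le Cr_1^{2d}$. Hence $w_r(x)\le Cr^2$ for $\ell^{1/4}\le r\le\ell$.

It follows that $u$ is within $C\rho^{2/3}$ of its harmonic replacement in $B_{\rho^{1/3}\ell}$. Apply (a) to the replacement. □

*Proof of Theorem 2.2.* Almost surely $\mathcal G_\ell$ holds for all large $\ell$. Given $g\in C_c^\infty$, take $f=g-\frac{\sigma^2}2\Delta g$ in Theorem S1.2. The functions $u_\ell(\ell\,\cdot)$ are bounded by $\sup|f|$ and asymptotically equicontinuous by Lemma S1.3(c). So they converge to $g$ locally uniformly. By their equation, the rescaled generator applied to them converges locally uniformly to $\frac{\sigma^2}2\Delta g$. The martingale problem criterion [10, Section 4.8], applied to walks stopped outside large balls, gives the convergence.

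If $\sigma=0$, then $f=g$. Lemma S1.3(c) would give one modulus of continuity for all smooth $|g|\le1$, which is impossible. □

From now on $d\ge4$ and $\beta=\sigma^2/(2\ell^2)$. Let $\Theta_r(z)$ be the maximum of $\mathsf E_xe^{-\beta\tau}$ over vertices $x\in B(z,d\ell)$, where $\tau$ is the exit time of $B(z,r\ell)$.

**Lemma S1.4** (Long excursions). *For large $\ell$ and all $p,r\ge1$, $\|\Theta_r(z)\|_p\le C(pr)^Ce^{-cr}$.*

*Proof.* Take $z=0$ and $r\ge 4d$, and put $u(x)=\mathsf E_xe^{-\beta\tau}$. Then $\mathcal Lu=(e^\beta-1)\deg\cdot u$ in $B_{r\ell}$. For $\phi$ vanishing outside this ball, summation by parts gives
$$\sum_{\text{edges}}|\nabla(\phi u)|^2+(e^\beta-1)\sum\deg\cdot(\phi u)^2=\sum_{\text{edges }xy}u(x)u(y)(\phi(x)-\phi(y))^2.$$
Choose $\phi=(e^{c(r-|x|/\ell)}-1)_+$. The right side is at most $Cc^2\ell^{-2}\sum_{B_{r\ell+1}}\deg\cdot(\phi^2u^2+1)$. For small $c$, its first part is absorbed on the left. With $\mathcal N=\ell^{-d}\sum_{B_{r\ell+1}}\deg$, we get
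$$\ell^{-d}\sum_{B_{(d+4)\ell}}\deg\cdot u^2\le Ce^{-2cr}\mathcal N.$$
The same identity with a Lipschitz cutoff bounds $\ell^2\|\nabla u\|^2_{B_{(d+2)\ell}}$ by $Ce^{-2cr}\mathcal N$.

In particular, $\Theta_r\le C\ell^{d/2}e^{-cr}\mathcal N^{1/2}$ always. On $\mathcal G_\ell$ the factor $\ell^{d/2}$ can be dropped. Indeed, $u(x)=0$ for $x\in B_{d\ell}\setminus\mathcal C$. For $x\in\mathcal C$, the subharmonic function $u$ lies below its harmonic replacement in $B(x,\ell)$, which Lemma S1.3(a),(b) bounds at $x$. Finally, $\|\mathcal N\|_p\le Cp^2r^d$ and $\|\ell^{d/2}1_{\mathcal G_\ell^c}\|_p\le Cp^C$. □

## S2 Renewal structure

We choose a large exponent $p$, then a large integer $R$, and then take $\ell$ large. The last choice defines $\beta_0$.

### S2.1 Crossing operators

Write $x=(x_1,x^\perp)$. *Plane $t$* is $\{x_1=t\ell\}$. Let $\tau_t$ be the first time the walk has $x_1\le t\ell$, and let $S_t=\{t\ell-1<x_1\le t\ell\}$.

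Call a vertex *admissible* if its component reaches distance $\ell/2$ from it. For $\xi\in\mathbb R^D$, let $v_t(\xi)$ be the admissible vertex of $S_t$ minimizing $|v^\perp-\ell\xi|$, provided the minimum is at most $\ell$. Break ties by the first coordinate. Define
$$K_tf(\xi)=e\cdot\mathsf E_{v_t(\xi)}\big[e^{-\beta\tau_{t-1}}f(X^\perp_{\tau_{t-1}}/\ell)\big].$$
Any expression involving an undefined $v_t(\xi)$ is zero. The landing vertex $w$ is admissible, and $v_{t-1}(w^\perp/\ell)=w$ almost surely. So products of the $K_t$ describe successive crossings exactly.

The Brownian analogue of $K_t$ is convolution with the probability density $k_\infty$ whose Fourier transform is $\exp(1-\sqrt{1+|\vartheta|^2})$. This density and its derivatives decay exponentially. Cut it off smoothly and radially between radii $R/2$ and $R$, and normalize. Call the result $k$, and put $\bar Kf=k*f$.

Let $K_t^r$ be $K_t$ restricted to paths that stay within $r\ell$ of $\ell(t,\xi)$. Then
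$$K_t=\bar K+\sum_{r\ge R}\eta_t^r,\qquad\eta_t^R=K_t^R-\bar K,\qquad\eta_t^r=K_t^r-K_t^{r-1}\quad(r>R).\tag{4}$$

An atomic kernel is far from a smooth one in the supremum norm. We therefore use
$$|f|_*(\xi)=\sup_{B(\xi,1)}|f|+\rho^{-1/2}\sup\{|f(\zeta)-f(\zeta')|:\zeta,\zeta'\in B(\xi,1),\ |\zeta-\zeta'|\le\rho\}.$$
Here $\rho=e^{-c_1R}$, and $c_1$ is a decay rate valid both in Lemma S1.4 and for the Brownian truncation errors. Note that $|\bar Kf|_*\le k*|f|_*$ and $|f|_*(\xi)\le C\int_{B(\xi,2)}|f|_*$.

**Lemma S2.1.** *There is $\alpha>0$, independent of $p$ and $R$, with the following property. For large $R$ and then large $\ell$, there are variables $a_t^r(\xi)$, determined by the points within $2r\ell$ of $\ell(t,\xi)$, such that*
$$|\eta_t^rf|_*(\xi)\le a_t^r(\xi)\int_{B(\xi,2r)}|f|_*,\qquad\|a_t^r(\xi)\|_{pr^3}\le e^{-\alpha r}\qquad(r\ge R).$$

*Proof.* By stationarity take $(t,\xi)=0$. For $r>R$, take $a^r=C\rho^{-1/2}\Theta_{r-2}$ and apply Lemma S1.4.

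For $r=R$, let $I_1$ be the supremum of $|\eta^Rf(\zeta)|$ over $|\zeta|\le1$ and functions $|f|\le1$ with Lipschitz constant at most $1/\rho$. Let $I_2$ be the largest total variation distance between $K^R(\zeta,\cdot)$ and $K^R(\zeta',\cdot)$, for $\zeta,\zeta'\in B_1$ at distance at most $\rho$. Mollifying $f$ at scale $\rho$ changes it by at most $\rho^{1/2}|f|_*$. So we may take
$$a^R=C(\rho^{1/2}+I_1+\rho^{-1/2}I_2),$$
which is always at most $C\rho^{-1/2}$.

On $\mathcal G_\ell$, the vertices $v_0(\zeta)$ lie in $\mathcal C$ and within $Cr_0$ of $\ell(0,\zeta)$. This holds because nearby cluster vertices on opposite sides of the plane are joined locally. Theorem 2.2 and the continuous mapping theorem now give $\limsup_{\ell}I_1\le C\rho$ almost surely.

For $|f|\le1$, the function $x\mapsto\mathsf E_x[e^{-\beta\tau_{-1}}f(X^\perp_{\tau_{-1}}/\ell)]$ is $\beta$-harmonic to the right of plane $-1$. Lemma S1.3(c) therefore gives $I_2\le C\rho^{2/3}+C\Theta_{R-1}$ on $\mathcal G_\ell$. Hence
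$$\limsup_\ell\|a^R\|_{pR^3}\le C(pR)^Ce^{-c_1R/6},$$
and $\alpha=c_1/7$ works. □

### S2.2 Blocks

Expand a product of the $K_t$ using (4). The expansion converges absolutely, because the $\eta^r_t$ with $r>R$ are positive and their sum is at most $K_t$.

Call a factor $\eta_t^r$ a *letter* of size $r$, and give it the interval $(t-3r,t+3r]$. A *block* is a maximal family of letters connected through intersecting intervals. Its size $m$ is the sum of the sizes of its letters. If the intervals have union $(i,j]$, the weight of the block is the product of all factors at times in $(i,j]$. This product begins and ends with several copies of $\bar K$. Write $\bar K\Pi^m_{i,j}\bar K$ for the total weight of all blocks of size $m$ on $(i,j]$.

The operator $\Pi^m_{i,j}$ has a kernel $\Pi^m_{i,j}(\xi,\zeta)$. This kernel vanishes unless $m\ge R$, $j-i\le6m$ and $|\xi-\zeta|\le10m^2$. It depends only on points between planes $i$ and $j$ whose transverse coordinate is within $10m^2\ell$ of $\ell\zeta$.

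**Lemma S2.2.** *There is $b>0$, independent of $p$ and $R$, such that for large $R$,*
$$\|\Pi^m_{i,j}(\xi,\zeta)\|_p\le e^{-2b(m+|\xi-\zeta|)}.$$

*Proof.* Fix a block with letters $(t_u,r_u)$. Start from $k(\cdot-\zeta)$ and iterate the bounds on $|\cdot|_*$. This bounds the kernel by an integral of $\prod_ua^{r_u}_{t_u}(\xi_u)$ against at most $6m$ copies of $k$ and the indicators of balls of radii $2r_u$.

Finner's inequality [12] says that $\mathbb E\prod|Y_u|\le\prod\|Y_u\|_{p_u}$ for functions of independent variables, provided that for each variable the sum of $1/p_u$ over the functions depending on it is at most one. Take as variables the slabs between consecutive planes, and take $p_u=r_u^3$. The times $t_u$ are distinct, so each sum is at most $\sum_{t\in\mathbb Z}\max(R,|t|/3)^{-3}<1$. Hence
$$\Big\|\prod_ua^{r_u}_{t_u}(\xi_u)\Big\|_p\le e^{-\alpha m}.$$

For small $b$ we have $\int k\,e^{2b|\cdot|}\le e^{Cb}$. By Minkowski's inequality, the block therefore contributes at most
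$$Ce^{Cbm-2b|\xi-\zeta|}\prod_u(Cr_u^De^{-\alpha r_u}).$$
The number of blocks is at most $\sum_{n\le m/R}\binom{6m}n\binom mn\le e^{bm}$ for large $R$. Choose $b$ small compared with $\alpha$, and then $R$ large. □

### S2.3 The mean kernel

Tile $(s,t]$ by unit intervals of weight $\bar K$ and block intervals of weight $\sum_m\bar K\Pi^m_{i,j}\bar K$. Let $Z_{s,t}$ be the sum, over all tilings, of the ordered product of the weights, with $Z_{s,s}=I$. Distinct tiles are independent, and $\mathbb EZ_{s,t}$ is convolution with a radial kernel $q_{t-s}$. Let $\mathsf p_t$ be the Gaussian density of covariance $tI$ on $\mathbb R^D$.

**Lemma S2.3.** *There are $z_0,c_0,v$, all tending to one as $R\to\infty$, and a fixed $b'\in(0,b/2]$, such that $z_0^n\int q_n\to c_0$ and, for $n\ge1$,*
$$|z_0^nq_n|\le C\Gamma_n,\qquad|z_0^nq_n-c_0\mathsf p_{vn}|\le Cn^{-D/2-1},$$
*where $\Gamma_n(\xi)=(n+1)^{-D/2}e^{-b'|\xi|/\sqrt{n+1}}$.*

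*Proof.* By independence, $\sum_nz^n\hat q_n(\vartheta)=1/F(z,\vartheta)$, where
$$F=1-z\hat k-\hat k^2\sum_{n,m}z^n\,\widehat{\mathbb E\Pi^m_{0,n}}.$$
By Lemma S2.2, $F$ is analytic for $|z|\le e^{b/12}$ and $|\operatorname{Im}\vartheta|\le b$. There it converges uniformly to $1-z\hat k_\infty$ as $R\to\infty$, and $|1-F|\le C(1+|\vartheta|)^{-d}$.

For complex $|\vartheta|\le c_2$, with $c_2$ small and fixed, Rouché's theorem gives a unique zero $z(\vartheta)$ in this disc. It is simple, analytic, rotation invariant and uniformly close to $1/\hat k_\infty$. Put $z_0=z(0)$. Then
$$\log\frac{z(\vartheta)}{z_0}=\frac v2\,\vartheta\cdot\vartheta+O(|\vartheta|^4),\qquad\hat q_n=(c_0+O(|\vartheta|^2))z(\vartheta)^{-n}+O(e^{-bn/12}),$$
the second by the residue theorem.

For $|\operatorname{Re}\vartheta|\ge c_2/2$ and $|\operatorname{Im}\vartheta|\le b'$, with $b'$ small, we have $|\hat k_\infty|\le1-c$. Cauchy's estimate for $1/F-1$ then gives $|\hat q_n|\le Ce^{-cn}(1+|\vartheta|)^{-d}$.

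Fourier inversion gives the second bound of the lemma. Shifting the contour by $b'/\sqrt{n+1}$ along $\xi$ gives the first. Setting $\vartheta=0$ gives the limit. □

From now on we multiply $Z_{i,j}$, $q_{j-i}$ and $\Pi^m_{i,j}$ by $z_0^{j-i}$ without changing notation. Lemma S2.2 remains true with $b$ in place of $2b$. Set
$$\mu=(1+\log z_0)/\ell.$$
Since $R$ can be taken arbitrarily large as $\beta\to0$, we have $\mu\ell\to1$.

## S3 Factorization in a fixed direction

### S3.1 Moment bounds

Put $\tilde\Pi_{i,j}=\sum_m(\Pi^m_{i,j}-\mathbb E\Pi^m_{i,j})$ and $\Xi_{i,j}=\bar K\tilde\Pi_{i,j}\bar K$. Split each block weight into its mean and its centered part, and decompose at the last centered block. This gives
$$Z_{s,t}=q_{t-s}+\sum_{s\le i<j\le t}q_{t-j}\,\Xi_{i,j}\,Z_{s,i}.\tag{5}$$

**Lemma S3.1.** *Let $j_0\le\infty$, and let $I$ be a finite set of pairs $i<j$ with $i<j_0$. Suppose $f_i$ depends on points left of plane $i$, and $g_j$ on points right of plane $\max(j,j_0)$. Then*
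$$\Big\|\sum_I\langle g_j,\tilde\Pi_{i,j}f_i\rangle\Big\|_p\le\delta\sup_{n,w}e^{-bn/12-b|w|/2}\Big(\sum_{i:(i,i+n)\in I}\int\|g_{i+n}(\zeta+w)\|_p^2\|f_i(\zeta)\|_p^2\,d\zeta\Big)^{1/2},$$
*where $\delta\to0$ as $R\to\infty$ with $p$ fixed.*

*Proof.* Fix the size $m$, the length $n=j-i\le6m$ and the displacement $w=\xi-\zeta$. Split the $\zeta$ integral into unit cubes $B$, which gives terms $Y_{i,B}$. The three factors in each term are independent, so
$$\|Y_{i,B}\|_p^2\le4e^{-2b(m+|w|)}\int_B\|g_{i+n}(\zeta+w)\|_p^2\|f_i(\zeta)\|_p^2\,d\zeta.$$

Sort the terms with $i+n\le j_0$ into classes, by $i$ modulo $n$ and by $B$ modulo $30m^2$. Reveal the points right of plane $j_0$ first. In lexicographic order, each class is then a martingale difference sequence. At most $n$ values of $i$ remain. Treat each of them separately in the same way, revealing the points right of plane $i+n$ first.

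There are at most $m^C$ classes. In each, Burkholder's inequality gives $\|\sum Y\|_p\le C_p(\sum\|Y\|_p^2)^{1/2}$. Summing over $m,n$ and integrating over $w$ gives the claim with $\delta=C_p\sum_{m\ge R}m^Ce^{-bm/2}$. □

Bounding the wider factor pointwise and integrating the narrower one shows that
$$\Gamma_i^2*\Gamma_j^2\le C(1+\min(i,j))^{-D/2}\,\Gamma_{i+j+1}^2.\tag{6}$$

**Lemma S3.2.** *For $t>s$, $\|Z_{s,t}(\xi,\zeta)\|_p\le C\Gamma_{t-s}(\xi-\zeta)$. The same holds if any fixed family of the $\Xi_{i,j}$ is replaced by zero in (5).*

*Proof.* Assume the bound with a constant $A\ge1$ on shorter intervals. Apply Lemma S3.1 to (5) with $j_0=\infty$, $g_j=(q_{t-j}*k)(\xi-\cdot)$ and $f_i=\bar KZ_{s,i}(\cdot,\zeta)$. These have norms at most $C\Gamma_{t-j}$ and $CA\Gamma_{i-s}$.

The prefactors in (6) are summable, **because $D\ge3$**. The shifts by $n$ and $w$ cost $Cn^{D/2}e^{b'|w|}$, which the weight in Lemma S3.1 absorbs. We obtain the bound $(C+C\delta A)\Gamma_{t-s}$. The induction closes for large $R$. □

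### S3.2 Separating the two ends

**Lemma S3.3.** *There are stationary fields $W,W^*$ in $L^p$ such that*
$$\|Z_{s,t}(\xi,\zeta)-c_0\mathsf p_{v(t-s)}(\xi-\zeta)W^*(t,\xi)W(s,\zeta)\|_{p/2}\le C(t-s)^{-D/2-1/24}.$$
*Each field is within $Cn^{-1/4}$ in $L^p$ of a function of the points within $Cn^2\ell$ of its argument.*

*Proof.* Take $s=0$. Put $A_0=A_t^*=I$, and otherwise
$$A_j=\sum_i\Xi_{i,j}Z_{0,i},\qquad A_i^*=\sum_jZ_{j,t}\Xi_{i,j}.$$
Define $W_n(0,\zeta)=\sum_{j\le n}\int A_j(\zeta',\zeta)d\zeta'$. It involves at most $n$ steps, each of range at most $n$, so it is local as stated. Since $\int\Gamma_i^2\le C(1+i)^{-D/2}$, Lemma S3.1 with $g=1$ shows that $W_n$ converges in $L^p$ to a limit $W$ at rate $n^{-1/4}$. Exchanging left and right gives $W_n^*\to W^*$.

Let $n=\lfloor t^{1/6}\rfloor$ and iterate (5) completely. Consider the terms containing a centered block with $j>n$ and $i<t-n$, and decompose them at the last such block. All later centered blocks lie right of plane $t-n$. So Lemma S3.1 applies with $j_0=t-n$, and Lemma S3.2 bounds both outer factors. By (6), these terms total $O(n^{-1/4}t^{-D/2})$ in $L^p$.

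The other terms sum to $\sum_{j\le n}\sum_{i\ge t-n}A_i^*q_{i-j}A_j$. By Lemma S2.3, replacing $q_{i-j}(\xi'-\zeta')$ with $c_0\mathsf p_{vt}(\xi-\zeta)$ costs at most
$$Ct^{-D/2}\big(n/t+(|\xi'-\xi|+|\zeta'-\zeta|)/\sqrt t\big).$$
By Lemmas S2.2 and S3.2, the kernels $\|A_j\|_p$ and $\|A_i^*\|_p$ have bounded mass and first moments $O(\sqrt n)$. So the total cost is $O(t^{-D/2}n^{5/2}t^{-1/2})$. What remains is $c_0\mathsf p_{vt}(\xi-\zeta)W_n^*W_n$, and we replace $W_n,W_n^*$ by their limits. □

### S3.3 The endpoints

Now $\beta$ is fixed, and multiplicative constants may depend on it. We write $\|\cdot\|$ for the $L^{p'}$ norm, where $p'$ is $p$ divided by a constant depending only on $d$. The exponent $\gamma>0$ depends only on $d$. Both $p'$ and $\gamma$ may decrease from line to line.

Call a field $\psi$ on the vertices *nearly local* if $\|[\psi]_Q\|\le C$ and $\|[\psi-\psi^{(r)}]_Q\|\le Cr^{-\gamma}$, for some fields $\psi^{(r)}(x)$ determined by the points within $r$ of $x$. Put
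$$\tilde G(x,y)=|x-y|^{D/2}e^{\mu|x-y|}G(x,y).$$

**Theorem S3.4.** *There are nearly local fields $\psi^\pm$, stationary under $\ell\mathbb Z^d$ and not almost surely zero, such that*
$$\|[\tilde G(x,y)-\psi^+(x)\psi^-(y)]_{Q,Q'}\|\le CL^{-\gamma}\tag{7}$$
*whenever the center of $Q$ minus the center of $Q'$ is $Le_1+O(L^{1/4})$.*

*Proof.* We may work with the cells of $\ell\mathbb Z^d$ in place of unit cubes. Let the cells of $x$ and $y$ have lowest corners $\ell(t+1,\xi_0)$ and $\ell(s-2,\zeta_0)$. By the strong Markov property,
$$e^{t-s}G(x,y)=\Lambda_xK_t\cdots K_{s+1}f_y,$$
where $f_y(\zeta)=G(v_s(\zeta),y)$ and $\Lambda_xf=\mathsf E_x[e^{-\beta\tau_t}f(X^\perp_{\tau_t}/\ell)]$.

Split $f_y$ and $\Lambda_x$ according to the least $r\ge R$ such that the path stays within $r\ell$ of the relevant corner. For $r>R$, each piece is at most $C\Theta_{r-1}$, uniformly over the cell. For $f_y$, reverse the path to see this. The pieces with $r=R$ are bounded. So all pieces can be treated as letters at times $s$ and $t+1$, and they satisfy Lemma S2.1 up to a constant factor.

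Grouping the letters into blocks gives
$$e^{\mu\ell(t-s)}G(x,y)=\sum_{s<i\le j<t}\langle F^x_j,Z_{i,j}F^y_i\rangle+F^{xy}.$$
Here $F_i^y$ collects the blocks that contain $f_y$ and end at $i$, and $F_j^x$ those that contain $\Lambda_x$ and begin at $j$. The term $F^{xy}$ collects the blocks containing both.

The proof of Lemma S2.2 bounds the size-$m$ part of $\max_y|F_i^y(\zeta)|$ in $L^p$ by $Ce^{-b(m+|\zeta-\zeta_0|)}$, and $i-s\le6m$. The analogous bounds hold for $F^x_j$ and $F^{xy}$. Define
$$\psi^-(y)=e^{\mu(s\ell-y_1)}\sum_i\langle W(i,\cdot),F_i^y\rangle,\qquad\psi^+(x)=c_0e^{\mu(x_1-t\ell)}\sum_j\langle F_j^x,W^*(j,\cdot)\rangle.$$
These fields are nearly local, as one sees by truncating the block sizes and $W,W^*$. Lemmas S3.2 and S3.3 and the exponential tails give
$$\|[e^{\mu(x_1-y_1)}G]\|\le C\Gamma_{t-s}(\xi_0-\zeta_0),\qquad\|[e^{\mu(x_1-y_1)}G-\mathsf p_{v(t-s)}(\xi_0-\zeta_0)\psi^+\psi^-]\|\le C(t-s)^{-D/2-\gamma}.\tag{8}$$
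In the stated window, $|x-y|=x_1-y_1+O(L^{-1/2})$, and the Gaussian factor is a constant times $L^{-D/2}(1+O(L^{-1/2}))$. Absorbing this constant into $\psi^+$ gives (7).

It remains to show that the fields do not vanish. Expand
$$J_t=z_0^t\,\mathbb E[K_t\cdots K_11(0)]$$
into blocks. The terms with no block protruding from $(0,t]$ sum to $\int q_t$, which tends to $c_0$. A protruding block contains a letter, so by the proof of Lemma S2.2 the other terms total $O(e^{-bR})$, with a constant independent of $R$ and $\beta$. Thus $\liminf J_t>0$.

On the other hand, (1) gives
$$J_t\le e^{\mu\ell t}\,\mathbb E\sum_{y\in S_0}\deg(y)\,G(v_t(0),y).$$
If $\psi^+$ or $\psi^-$ vanished, (8) would bound this by $C\sum_{\zeta\in\mathbb Z^d:\,\zeta_1=0}\min(\Gamma_t(\zeta^\perp),t^{-D/2-\gamma})$, which tends to zero. □

## S4 Proof of Theorem 4.1

### S4.1 All directions

Write $\mathrm{Av}_B\psi=|B|^{-1}\sum_{y\in B}\psi(y)$. For a nearly local field, stationary under a lattice, the average over a ball of radius $r$ is within $Cr^{-\gamma}$ of its mean density in $\|\cdot\|$. To see this, replace the field by $\psi^{(\sqrt r)}$ and use the moment inequality for sums with finite range of dependence.

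Changing both signs if necessary, assume that the positive part of $\psi^-$ is not almost surely zero. Multiply the expression in (7) by this positive part, average over $y$, and let $L\to\infty$. Since $\tilde G\ge0$, we get $\psi^+\ge0$. Averaging over $x$ then gives $\psi^-\ge0$. So the mean densities $m^\pm$ of the two fields are positive.

Put $\bar m=\sqrt{m^+m^-}$ and define, as a limit in probability,
$$\psi_\theta(x)=\bar m^{-1}\lim_{L\to\infty}\mathrm{Av}_{B(z+L\theta,L^{1/4})}\tilde G(x,\cdot).\tag{9}$$
By (7), the limit exists for $\theta=\pm e_1$, does not depend on $z$, and satisfies $\psi_{-e_1}(x)\psi_{e_1}(y)=\psi^+(x)\psi^-(y)$.

Formula (9) makes no reference to the planes. By invariance under isometries, it defines for every $\theta$ a stationary, nearly local field of mean density $\bar m$. Moreover, (7) holds with $\psi_\theta(x)\psi_{-\theta}(y)$ when $y-x=L\theta+O(L^{1/4})$.

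In (9) we have $e^{\mu\theta\cdot x}\tilde G(x,y)=(1+o(1))L^{D/2}e^{\mu\theta\cdot y}G(x,y)$. So $h_\theta$ is $\beta$-harmonic. In particular it vanishes on finite components.

If $|\theta-\theta'|\le L^{-3/4}$, the same average in (9) approximates both $\psi_\theta$ and $\psi_{\theta'}$ to within $CL^{-\gamma}$. Hence
$$\|[\psi_\theta-\psi_{\theta'}]_Q\|\le C|\theta-\theta'|^\gamma.$$
For large $p$, Kolmogorov's criterion gives a version that is $\gamma$-Hölder in $\theta$. Let $Y_Q$ be the sum, over the vertices $x\in Q$, of $\deg x$ and the Hölder norm of $\theta\mapsto\psi_\theta(x)$. The criterion also gives $\|Y_Q\|\le C$. With $\theta_{xy}=(y-x)/|y-x|$, it follows that
$$\|[\tilde G(x,y)-\psi_{\theta_{xy}}(x)\psi_{-\theta_{xy}}(y)]_{Q,Q'}\|\le C\operatorname{dist}(Q,Q')^{-\gamma}.\tag{10}$$

**Lemma S4.1.** *Given $A$, if $p$ is large enough, then for $s\ge1$,*
$$\mathbb P\big(\psi_\theta(x)<e^{-Cs^d}\text{ for some }\theta\text{ and some }x\in\mathcal C\cap Q\big)\le Cs^{-A}.$$

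*Proof.* Take $Q$ at the origin and fix $\theta$. For some $c>0$, a unit ball contains a vertex with $\psi_\theta>3c$ with probability at least $2c$. Place $\lfloor\sqrt s/10\rfloor$ unit balls in $B_s$ at mutual distance at least $3\sqrt s$. The fields $\psi_\theta^{(\sqrt s)}$ on them are independent. Outside probability $Cs^{1-\gamma p'}$, they are all within $c$ of $\psi_\theta$, and one of them exceeds $2c$ somewhere.

Outside probability $Cs^{d-p'}$, all cubes meeting $B_s$ have $Y\le s$. Take a union bound over a net of directions with mesh $s^{-2/\gamma}$. Outside probability $Cs^{-A}$, for every $\theta$ there is then a vertex $w\in B_s$ with $\psi_\theta(w)>c/2$. This vertex lies in $\mathcal C$.

For neighbors $x,x'$ we have $h_\theta(x)\ge e^{-\beta}h_\theta(x')/\deg x$. If $s\ge\mathcal X$, a simple path joins $x$ to $w$ inside $B_{Cs}$. By the degree bound in Theorem S1.1(i), the product of these factors along the path is at least $e^{-Cs^d}$. □

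In particular, almost surely $\psi_\theta>0$ on $\mathcal C$ for all $\theta$.

### S4.2 From additive to relative error

Put $r=\lceil N^{\kappa/10}\rceil$ and $V=r^{\gamma/10}$. Let $\Omega_N$ be the event that:

1. $Y_Q\le V$ for every unit lattice cube meeting $B_{2N}$;
2. $|\tilde G(x,y)-\psi_{\theta_{xy}}(x)\psi_{-\theta_{xy}}(y)|\le|x-y|^{-\gamma}$ for all vertices $x,y\in B_{2N}$ with $|x-y|\ge r$;
3. $\psi_\theta\ge2^{-r}$ on $\mathcal C\cap B_N$ for every $\theta$.

Here $\gamma$ is smaller than the exponent in (10), and it is now fixed. By Markov's inequality, (10) and Lemma S4.1, we have $\mathbb P(\Omega_N^c)\le CN^{-A}$ for any prescribed $A$, once $p$ is large. Work on $\Omega_N$ with $N$ large. Items 1 and 3 give $|\log\psi_\theta|\le N^\kappa$ on $\mathcal C\cap B_N$.

Let $Hf(x)=\mathsf E_x[e^{-\beta\tau}f(X_\tau)]$, where $\tau$ is the exit time of $B(x,r)$. This operator is positive and fixes $\beta$-harmonic functions. By (1), its kernel is at most $\deg(w)G(x,w)$. With $E_\theta(x)=e^{\mu\theta\cdot x}$, we have
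$$E_\theta(w)G(x,w)=E_\theta(x)\,|x-w|^{-D/2}\,e^{-\mu|x-w||\theta-\theta_{xw}|^2/2}\,\tilde G(x,w).$$
For $x\in B_{3N/2}$ and an exit vertex $w$, items 1 and 2 give
$$\tilde G(x,w)\le V\psi_\theta(x)+V^2|\theta-\theta_{xw}|^\gamma+r^{-\gamma}.$$
The Gaussian factors $r^{-D/2}e^{-\mu r|\theta-\theta_{xw}|^2/2}$ have bounded sum over the unit cubes of the exit shell, and they concentrate on $|\theta-\theta_{xw}|=O(r^{-1/2})$. Hence
$$HE_\theta\le CV^3h_\theta+CV^4r^{-\gamma/2}E_\theta\le CV^3h_\theta+\tfrac12E_\theta\quad\text{on }B_{3N/2}.$$
Iterate $r$ times, using $Hh_\theta=h_\theta$ and then item 3:
$$H^rE_\theta\le2CV^3h_\theta+2^{-r}E_\theta\le C'V^3h_\theta\quad\text{on }\mathcal C\cap B_N.\tag{11}$$

Now take $x,y,L,\theta$ as in part (b). For $x',y'$ within $L^{1/4}$ of $x,y$, items 1 and 2 give
$$|L^{D/2}G(x',y')-h_\theta(x')h_{-\theta}(y')|\le CV^2L^{-\gamma/2}E_\theta(x')E_{-\theta}(y').$$
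The expression inside the absolute value is $\beta$-harmonic in each variable. The range of $H^r$ is at most $r(r+1)\le L^{1/4}$. Apply $H^r$ in both variables and use (11):
$$|L^{D/2}G(x,y)-h_\theta(x)h_{-\theta}(y)|\le CV^8L^{-\gamma/2}h_\theta(x)h_{-\theta}(y).$$
Since $V^8\le CL^{\gamma/10}$, this is (3). The Borel–Cantelli lemma gives part (b).

For part (a), put $Q$ at the origin and take $N$ to be a fixed multiple of the distance to $Q'$. On $\Omega_N$, with $N$ large, (1) and (3) bound $|\mathrm{Err}_\mu(x,y)|$ by
$$C+\log\deg y+\sup_\theta|\log\psi_\theta(x)|+\sup_\theta|\log\psi_\theta(y)|.$$
The maximum of this over the two cubes has bounded $q$-th moment, by Lemma S4.1 and the bound on $Y_Q$. In all cases, following one simple path gives $0\le M(x,y)\le C(N+\mathcal X)^d$. This covers bounded $N$. It also makes the contribution of $\Omega_N^c$ bounded, once $A>2qd$. □
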